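# Near-Optimal Expander Graphexons on Closed Connected Manifolds of Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a linear-quadratic mean field game on a large expander graph is governed by the norm $\rho$ of the limit graphexon operator on mean-zero functions. Zhang and Caines found $\rho=\sqrt3/2$ for four linear maps of the flat two-torus. This paper determines how far $\rho$ can be lowered when the label space and the maps are changed. For every closed connected Riemannian manifold of dimension at least two and every even $K\ge4$, the infimum of $\rho$ over expander graphexons with $K$ limit maps equals $2\sqrt{K-1}/K$, and it is approached by smooth volume-preserving diffeomorphisms. The lower bound is classical, and the contribution is the matching construction. It controls the whole mean-zero spectrum: the associated representations of the free group converge strongly to the regular representation. On the circle there is no spectral gap.

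## I. Introduction

Mean field games describe large populations of weakly coupled agents [1], [2], and graphon games extend them to dense networks [3]. For networks of bounded degree, Zhang and Caines [4] place Schreier expander graphs in a label space $(X,\nu)$. In the limit, the agents interact through a graphexon operator $\mathcal G$, which averages over $K$ measure-preserving maps of $X$. The bifurcation thresholds of the game depend on the norm $\rho(\mathcal G)$ of this operator on mean-zero functions. For the Gabber–Galil–Margulis graphs [5], they obtain $X=\mathbb T^2$, $K=4$ and $\rho(\mathcal G)=\sqrt3/2$.

That computation uses the fact that toral automorphisms permute the Fourier basis. It leaves open which other label spaces allow a comparable value. It is known that $\rho(\mathcal G)$ is at least Kesten's constant
$$\rho_K=\frac{2\sqrt{K-1}}{K}$$
on any atomless space [6], [7]. Arithmetic rotations attain this value on the two-sphere for certain $K$ [8]. Arzhantseva, Kielak, de Laat and Sawicki [9] constructed Lipschitz actions with a spectral gap on orientable surfaces of higher genus. DeWitt and Dolgopyat [10], and the same authors with Zhang [11], derive spectral gaps for smooth conservative systems from coexpansion on average. These gap theorems do not give constants near $\rho_K$, and we know of no earlier construction that does so on a general manifold.

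The main result of this paper is that, for every closed connected Riemannian manifold of dimension at least two and every even $K\ge4$,
$$\inf\rho(\mathcal G)=\rho_K ,$$
where the infimum runs over expander graphexons with $K$ smooth limit maps. Thus $\sqrt3/2$ cannot be improved with four maps, and it can be approached on each of these manifolds. More generally, the norm of every polynomial in the generators converges to its norm in the regular representation. This property is called strong convergence, and Bordenave and Collins proved it for random permutations [12]. We do not prove that the infimum is attained, and the degree of our finite graphs depends on the accuracy.

The generators are long products of twists supported on thickened tori, in the spirit of linked twist maps [13]. Branching sawtooth functions [14] give each twist full rank up to the boundary of its support, and Thurston's jiggling [15] makes different twists transverse. We follow frequencies with the defect measures of Gérard and Tartar [16], [17]. This yields an operator form of the cone argument of [5], from which an inequality of Haagerup type [18], [19] follows. Finally, we smooth the maps by changing them only on a set that is sparse in every orbit. Alon used sparse modifications in a similar way for finite graphs [20].

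Section II recalls the framework and the lower bound. Section III constructs the twists, and Section IV analyzes them at high frequency. Section V carries out the smoothing and proves strong convergence. Section VI treats the finite graphs and the game, and Section VII concludes.

## II. Graphexon Operators and the Spectral Lower Bound

### A. Expander Graphexons

Throughout, $X$ is a closed connected smooth Riemannian manifold of dimension $d$, and $\nu$ is its normalized volume. We write $L^2_0$ for the mean-zero subspace of $L^2(X,\nu)$, and $\mathrm{Diff}(X,\nu)$ for the group of $C^\infty$ diffeomorphisms preserving $\nu$. A measure-preserving bijection $f$ acts by $U(f)\phi=\phi\circ f^{-1}$.

For a set $\Sigma$ of $K\ge2$ such bijections that is closed under inversion, put
$$\mathcal G=\frac1K\sum_{f\in\Sigma}U(f),\qquad \rho(\mathcal G)=\big\|\mathcal G|_{L^2_0}\big\|.$$

**Definition 1.** Consider finite Schreier graphs of a fixed group, with vertex sets $V_N$ and symmetric families of $K_\Lambda$ generating permutations. Suppose that $X$ is partitioned into cells of equal measure indexed by $V_N$, with diameters tending to zero, and that each $v\in V_N$ is identified with a point of its cell. We say that $\Sigma$ generates an *expander graphexon* if such data exist with the following properties.

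- (A1) The normalized adjacency operators $O_N$ satisfy $\sup_N\|O_N|_{\ell^2_0}\|<1$.
- (A2) The generating permutations are Lipschitz, uniformly in $N$.
- (A3) Each generating permutation converges uniformly to an element of $\Sigma$, and each element of $\Sigma$ arises $K_\Lambda/K$ times.

These are Assumptions 1–3 of [4], taken along a convergent subsequence.

### B. Lower Bounds

The following facts are known; see [7] for the first.

**Proposition 1.** *One always has $\rho(\mathcal G)\ge\rho_K$. If $d=1$ and $\Sigma$ consists of homeomorphisms, then $\rho(\mathcal G)=1$.*

*Proof.* Let $p_{2j}$ be the return probability of the simple random walk on the $K$-regular tree. For a set $A$ of measure $\varepsilon$, the words that cancel freely give
$$p_{2j}\,\varepsilon\le\langle\mathcal G^{2j}1_A,1_A\rangle\le\varepsilon^2+\rho(\mathcal G)^{2j}\varepsilon .$$
Let $\varepsilon\to0$, and use $p_{2j}^{1/2j}\to\rho_K$ [6].

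On $\mathbb R/\mathbb Z$, the maps have the form $x\mapsto\pm x+\theta$. By Dirichlet's theorem, some integer $j\ge1$ brings all the numbers $j\theta$ arbitrarily close to $\mathbb Z$. Then $\cos 2\pi jx$ is almost invariant. ∎

From now on $d\ge2$ and $m=\lfloor d/2\rfloor$.

## III. Twist Construction on a Closed Manifold

### A. The Model Shear and the Model Tube

Write the points of $\mathsf M=\mathbb T^{d-1}\times[0,1]$ as $(\theta,y,z)$, where
$$\theta\in\mathbb T^m,\qquad y\in[0,1]\times\mathbb T^{m-1},\qquad z\in\mathbb T^{d-2m}.$$
The variable $z$ is absent when $d$ is even. Up to a null set, $\mathsf M$ is the torus $\mathbb T^d$. We denote the dual variables by $\xi=(n,\eta,\zeta)$ and define
$$P^0=\{n=0,\ \zeta=0\}\ \subset\ Q^0=\{n=0\}.$$
These subspaces have dimensions $m$ and $d-m$.

For $i\ge1$ and $2^{-i-1}\le\tau\le2^{-i}$, set
$$\sigma(\tau,u)=\min\big\{2^{-i}-\tau+\operatorname{dist}(u,2^{-i}\mathbb Z),\ \ \tau-2^{-i-1}+\operatorname{dist}(u,2^{-i-1}\mathbb Z)\big\},$$
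and set $\sigma(0,u)=0$. The formulas on adjacent strips both give $\operatorname{dist}(u,2^{-i}\mathbb Z)$ at $\tau=2^{-i}$. Hence $\sigma$ is Lipschitz, and both of its partial derivatives equal $\pm1$ almost everywhere. With $\tau=\min(y_1,1-y_1)$, define
$$\omega(y)=\big(\tau,\sigma(\tau,y_2),\dots,\sigma(\tau,y_m)\big),\qquad S_s(\theta,y,z)=(\theta+s\,\omega(y),y,z).$$
The shear $S_s$ is bi-Lipschitz, preserves volume and fixes $\partial\mathsf M$ pointwise.

**Lemma 1.** *Let $\Pi_R$ be the Fourier projection onto $\{n\ne0,\ |\eta|\le R|n|\}$. For each $R\ge1$, we have $\|\Pi_RU(S_s)\Pi_R\|\to0$ as $|s|\to\infty$.*

*Proof.* The operator $U(S_s)$ preserves $n$ and $\zeta$. On each such mode, it multiplies functions of $y$ by $e_s=\exp(-2\pi i\,s\,n\cdot\omega)$.

Fix $n\ne0$ and $0<\varepsilon<1$, and divide the $y$-torus into cubes of side $h=1/\lceil|n|/\varepsilon\rceil$. By the Poincaré inequality, a function with frequencies $|\eta|\le R|n|$ differs from its cube averages by a relative $L^2$ error $O(R\varepsilon)$. The norm on this mode is therefore at most $O(R\varepsilon)$ plus the largest modulus of a cube average of $e_s$.

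In one coordinate direction, the derivative of $n\cdot\omega$ has modulus at least a constant times $|n|$ almost everywhere. Indeed, take $y_1$ if $|n_1|\ge2\sum_{j\ge2}|n_j|$, and otherwise take the $y_j$, $j\ge2$, for which $|n_j|$ is largest.

Discarding the region $\tau<\varepsilon h$ changes a cube average by at most $2\varepsilon$. On each remaining segment of the cube in the chosen direction, $n\cdot\omega$ has $O(1/\varepsilon)$ affine pieces. Each piece contributes $O(1/(|s||n|))$ to the integral of $e_s$. Thus the norm is
$$O(R\varepsilon)+O(\varepsilon^{-2}|s|^{-1}),$$
uniformly in $n$. Let $|s|\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 2.** *There is a piecewise affine embedding $\kappa:\mathsf M\to(0,1)^d$ with finitely many pieces and constant Jacobian. It is a uniform limit of smooth embeddings that have the same Jacobian and agree with $\kappa$ outside arbitrarily small neighborhoods of the boundaries of the pieces.*

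*Proof.* First let $d=2$, and put
$$B=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad B'=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad e=(1,1).$$
Define $L_0=I$, and let $L_j=L_{j-1}B$ for odd $j$ and $L_j=L_{j-1}B'$ for even $j$. Since $(BB')^2=-I$, the vectors $L_0e,\dots,L_7e$ are
$$(1,1),\quad(0,1),\quad(-2,3),\quad(-1,1)$$
followed by their negatives. They are the consecutive sides of a convex octagon.

Take a thin strip around $\mathbb Re$. Cut it at each point $je$, horizontally for odd $j$ and vertically for even $j$. Since $B$ fixes horizontal vectors and $B'$ fixes vertical vectors, there is a continuous map with linear part $L_j$ between cuts $j$ and $j+1$. It has period $8e$ and sends the central line around the octagon. Near a cut, it is an affine map composed with
$$(x_1,x_2)\mapsto(x_1-x_2^+,x_2)\quad\text{or}\quad(x_1,x_2)\mapsto(x_1,x_2+2x_1^+),$$
where $t^+=\max(t,0)$. It is thus a local homeomorphism, and it embeds the strip modulo $8e$ if the strip is thin enough.

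Now replace $t^+$ by a uniformly close smooth function that agrees with it outside a short interval. The two local models become area-preserving diffeomorphisms of the plane. The modified map is injective on balls of a fixed radius and is uniformly close to an embedding, so it is an embedding. Affine changes of coordinates complete the case $d=2$.

For $d>2$, embed $\mathbb T\times(\mathbb T^{d-2}\times[0,1])$ in $\mathbb T\times(0,1)^{d-1}$ by induction. Then apply the planar embedding to the first two factors. The smoothings compose in the same way. ∎

### B. Tubes in General Position

Fix a finite atlas of $X$ in which $\nu$ is Lebesgue measure and the transition maps have bounded derivatives. Such charts are obtained by replacing the first coordinate with an integral of the density. Translate and dilate $\kappa$ so that the image of a single affine piece contains a large open ball centered at the origin.

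**Definition 2.** A *tube* $\alpha$ is a map $\kappa_\alpha=x_\alpha+\delta O_\alpha\kappa$ into one chart, where $\delta>0$ and $O_\alpha\in SO(d)$. Its image is denoted by $T_\alpha$, and its *core* is the image of the chosen ball. The *twist* $u_{\alpha,s}$ equals $\kappa_\alpha S_s\kappa_\alpha^{-1}$ on $T_\alpha$ and the identity elsewhere. A *round* is a finite ordered family of tubes whose cores cover $X$.

Each twist is a bi-Lipschitz homeomorphism that preserves $\nu$. As $L$ runs over the linear parts of $\kappa_\alpha$, we call $L^{-\top}P^0$ the *$P$-spaces* and $L^{-\top}Q^0$ the *$Q$-spaces* of the tube. Let $\mathsf P_\alpha\subset\mathsf Q_\alpha$ be the closed subsets of the cosphere bundle $S^*X$ formed by the directions of these spaces over $T_\alpha$.

**Lemma 3.** *Any finite number of rounds can be chosen so that, for all distinct tubes $\alpha,\beta,\gamma$ occurring in them,*
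$$\mathsf P_\alpha\cap\mathsf Q_\beta=\emptyset,\qquad \mathsf Q_\alpha\cap\mathsf Q_\beta\cap\mathsf Q_\gamma=\emptyset. \tag{1}$$

*Proof.* For each round, place one tube at each point of a maximal $\delta$-separated set, using a chart that contains a ball of fixed radius about the point. The cores cover $X$ for all choices of the rotations. Call two tubes neighbors if their centers are within $C\delta$, where $C$ is chosen so that intersecting tubes are always neighbors. The number of neighbors of a tube is bounded independently of $\delta$.

Choose the rotations one at a time. At the center of the next tube, list the $P$-spaces and $Q$-spaces of its earlier neighbors. If $d$ is odd, also list the intersections of $Q$-spaces of two distinct earlier neighbors that are neighbors of each other. The induction below shows that these intersections are lines.

For a generic rotation, each new $Q$-space meets each listed $P$-space or line trivially, and each new $P$-space meets each listed $Q$-space trivially. This holds because the dimensions in each pair sum to at most $d$. Lists of bounded length form a compact space. Hence some rotation makes all these angles at least $\mu$, where $\mu>0$ is independent of the list and of $\delta$.

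Over a distance $O(\delta)$, the $P$-spaces and $Q$-spaces move by $O(\delta)$ in any chart, and changes of chart distort angles by a bounded factor. For small $\delta$, a $P$-space and a $Q$-space of distinct neighbors are therefore complementary throughout that distance, at an angle at least a fixed multiple of $\mu$. Every $Q$-space contains a $P$-space. So, for odd $d$, two such $Q$-spaces meet in a line, which moves by $O(\delta/\mu)$.

This continues the induction and gives (1) for sufficiently small $\delta$. For even $d$ we have $\mathsf P_\alpha=\mathsf Q_\alpha$, so the first condition implies the second. ∎

## IV. High-Frequency Limits and Operator Bounds

### A. Frequency Projections

Fix a free ultrafilter on the set of twist strengths $s\in\mathbb N$. Let $\mathcal H$ be the Hilbert space ultrapower of $L^2(X,\nu)$. A bounded sequence of operators acts on $\mathcal H$, with norm equal to the ultralimit of its norms. Separating each sequence from its weak limit gives
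$$\mathcal H=L^2(X,\nu)\oplus\mathcal H_\infty,\qquad \phi=\phi_0+\phi_\infty .$$
A fixed bounded operator preserves both summands, and a compact operator vanishes on $\mathcal H_\infty$.

Classical pseudodifferential operators of order zero therefore act on $\mathcal H_\infty$ through their principal symbols. This gives a representation of $C(S^*X)$, and hence a projection-valued measure on $S^*X$. Its scalar measures are the defect measures of [16], [17].

For a closed set $\mathsf S\subset S^*X$, let $\mathcal H(\mathsf S)\subset\mathcal H_\infty$ be the range of the corresponding projection. These subspaces transform naturally under smooth changes of coordinates. In a chart or on $\mathbb T^d$, symbols that depend only on the direction act as Fourier multipliers.

**Lemma 4.** *Let $\mathsf S$ be the set of directions of a continuous subbundle of $T^*X$ over a compact set, or a finite union of such sets. Multiplication by the indicator of a compact polytope in a chart preserves $\mathcal H(\mathsf S)$ and its orthogonal complement.*

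*Proof.* The multiplication is self-adjoint, so it suffices to prove that $\mathcal H(\mathsf S)$ is invariant, and to do so for one subbundle. After localizing to the chart, it suffices to treat a half-space $H$.

Step 1. Let $v$ be a unit vector and let $0<\varepsilon\le\beta/2$. Let $\Pi$ and $\Pi'$ be the Fourier projections on $\mathbb R^d$ onto $\{|v\cdot\xi|\le\varepsilon|\xi|\}$ and $\{|v\cdot\xi|\ge\beta|\xi|\}$. We claim that
$$\|\Pi'1_H\Pi\|^2=O(\varepsilon\beta^{-3}), \tag{2}$$
uniformly in $v$.

Let $e$ be the unit normal of $H$. In frequency space, $1_H$ acts separately on each line $\xi_\perp+te$, with an off-diagonal kernel of modulus $1/(2\pi|t-t'|)$. The substitution $t=|\xi_\perp|\tan\vartheta$ gives
$$\frac{dt\,dt'}{(t-t')^2}=\frac{d\vartheta\,d\vartheta'}{\sin^2(\vartheta-\vartheta')},\qquad \frac{|v\cdot\xi|}{|\xi|}=\varrho\,|\sin(\vartheta-\vartheta_0)|,$$
where $\varrho\le1$ and $\vartheta_0$ depend on the line. The second cone misses the line unless $\varrho\ge\beta$. In that case, the first cone occupies angular measure $O(\varepsilon/\beta)$, and $|\sin(\vartheta-\vartheta')|\ge\beta/2$ between the two cones. The Hilbert–Schmidt bound on each line proves (2).

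Step 2. Let $\phi\in\mathcal H(\mathsf S)$. Partition the base into finitely many Borel sets, on each of which the subbundle is within angle $\varepsilon/2$ of a constant subspace. The operator $1_H$ commutes with continuous functions on $X$, so it commutes with the spectral projections of these Borel sets.

Apply (2) to each of the resulting orthogonal pieces of $\phi$, with $v$ running over an orthonormal basis of the annihilator of the constant subspace. For a constant $C$ depending only on $d$, the part of $1_H\phi$ at angle greater than $C\beta$ from the subbundle has squared norm $O(\varepsilon\beta^{-3})\|\phi\|^2$. Let $\varepsilon\to0$ and then $\beta\to0$. ∎

### B. The Action of a Round

Fix rounds satisfying (1). For a tube $\alpha$, let $1_\alpha$ denote multiplication by the indicator of $T_\alpha$. Let $E_\alpha$ be the orthogonal projection on $L^2(X,\nu)$ that averages over $\theta$ inside $T_\alpha$ and is the identity outside it.

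For a round $r=(\alpha_1,\dots,\alpha_l)$, define
$$v_{r,s}=u_{\alpha_l,s}\circ\cdots\circ u_{\alpha_1,s},\qquad \mathbf E_r=E_{\alpha_l}\cdots E_{\alpha_1}.$$
Let $V_r$ be the unitary operator on $\mathcal H$ induced by $(U(v_{r,s}))_s$. Let $P_r$ and $Q_r$ be the projections onto $\mathcal H(\bigcup_{\alpha\in r}\mathsf P_\alpha)$ and $\mathcal H(\bigcup_{\alpha\in r}\mathsf Q_\alpha)$. All these projections commute. For distinct rounds, (1) gives
$$P_r\le Q_r,\qquad P_rQ_{r'}=0,\qquad Q_rQ_{r'}Q_{r''}=0. \tag{3}$$

**Lemma 5.** *If $Q_r\phi=0$, then both $V_r\phi-\mathbf E_r\phi_0$ and $V_r^{-1}\phi-\mathbf E_r^*\phi_0$ lie in the range of $P_r$.*

*Proof.* Step 1. We first work in the ultrapower of $L^2(\mathbb T^d)$. Let $S$ be induced by $(U(S_s))_s$, and let $E^0$ denote averaging over $\theta$. We claim that
$$\psi\perp\mathcal H(Q^0)\quad\Longrightarrow\quad S^{\pm1}\psi-E^0\psi_0\in\mathcal H(P^0). \tag{4}$$

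The shear fixes $E^0\psi_0$. The defect measure of $\psi_\infty$ gives no mass to $Q^0$, and $\psi_0-E^0\psi_0$ is a fixed function without modes $n=0$. Hence $\psi-E^0\psi_0$ is a norm limit, as $R\to\infty$, of vectors with Fourier support in $\{0<|\xi|\le R|n|\}$.

The image of such a vector under $S^{\pm1}$ still has $n\ne0$ and $|\zeta|\le R|n|$. By Lemma 1, it has no mass in $\{|\eta|\le R'|n|\}$ for any finite $R'$. Its frequencies therefore tend to infinity in directions approaching $P^0$. This proves (4).

Step 2. Let $J_\alpha:L^2(\mathbb T^d)\to L^2(X,\nu)$ be the isometry induced by $\kappa_\alpha$, so that $J_\alpha J_\alpha^*=1_\alpha$. Cut a vector along the affine pieces of $\kappa_\alpha$, using Lemma 4 on $\mathbb T^d$, and change variables on each piece. This shows that
$$J_\alpha\mathcal H(P^0)\subset\mathcal H(\mathsf P_\alpha),\qquad J_\alpha\mathcal H(Q^0)\subset\mathcal H(\mathsf Q_\alpha). \tag{5}$$

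The twist acts on $\mathcal H$ by $U_\alpha=I-1_\alpha+J_\alpha SJ_\alpha^*$. If $\phi\perp\mathcal H(\mathsf Q_\alpha)$, then $J_\alpha^*\phi\perp\mathcal H(Q^0)$ by (5). Thus (4) yields
$$U_\alpha^{\pm1}\phi\in E_\alpha\phi_0+(I-1_\alpha)\phi_\infty+\mathcal H(\mathsf P_\alpha). \tag{6}$$

Step 3. Let $Q_r\phi=0$. We show by induction on $j$ that
$$U_{\alpha_j}\cdots U_{\alpha_1}\phi\ \in\ E_{\alpha_j}\cdots E_{\alpha_1}\phi_0+\prod_{i\le j}(I-1_{\alpha_i})\,\phi_\infty+\sum_{i\le j}\mathcal H(\mathsf P_{\alpha_i}).$$
All three terms are orthogonal to $\mathcal H(\mathsf Q_{\alpha_{j+1}})$: the first because it lies in $L^2(X,\nu)$, the second by Lemma 4, and the third by (1). So (6) applies to the next twist. By Lemma 4, the factor $I-1_{\alpha_{j+1}}$ preserves each $\mathcal H(\mathsf P_{\alpha_i})$, which completes the induction.

At $j=l$ the middle term vanishes, since the tubes cover $X$. For $V_r^{-1}$, take the tubes in reverse order. ∎

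**Lemma 6.** *For three distinct rounds $1,2,3$, the operator $\mathbf E_3\mathbf E_2\mathbf E_1$ has norm $\varrho_0<1$ on $L^2_0$.*

*Proof.* Otherwise it preserves the norm of some unit vector $\phi\in\mathcal H$ orthogonal to the constants. It is a product of orthogonal projections, so each factor $E_\alpha$ fixes $\phi$. Each factor then fixes both $\phi_0$ and $\phi_\infty$.

By (5), we have $1_\alpha\phi_\infty=J_\alpha E^0J_\alpha^*\phi_\infty\in\mathcal H(\mathsf Q_\alpha)$. For each of the three rounds,
$$\phi_\infty=\sum_j\prod_{i<j}(I-1_{\alpha_i})\,1_{\alpha_j}\phi_\infty ,$$
and so $Q_r\phi_\infty=\phi_\infty$ by Lemma 4. Now (3) forces $\phi_\infty=0$.

Every point of $X$ lies in a core from each round. Near that point, the $\theta$-directions of these three tubes are smooth vector fields. By (1), they span the tangent space. They annihilate $\phi_0$ in the sense of distributions, so $\phi_0$ is locally constant. Since $X$ is connected and $\phi_0$ has mean zero, $\phi=0$. This is a contradiction. ∎

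### C. Comparison with the Regular Representation

Let $\mathbb F_k$ be the free group of rank $k\ge2$, and let $\pi_{\rm reg}$ be its left regular representation. A *letter* is a generator or the inverse of a generator. We write $\bar a=a^{-1}$.

**Lemma 7.** *For every $p\in\mathbb C[\mathbb F_k]$ and $\varepsilon'>0$, there is $\varepsilon>0$ with the following property. Let $W$ be a unitary representation of $\mathbb F_k$. Suppose that commuting projections $P_a,Q_a$, indexed by the letters, satisfy (3) and*
$$\|(I-P_a)W(a)(I-Q_{\bar a})\|\le\varepsilon\quad\text{for every letter }a. \tag{7}$$
*Then $\|W(p)\|\le\|\pi_{\rm reg}(p)\|+\varepsilon'$.*

*Proof.* Define
$$A_a=P_aW(a),\qquad B_a=(Q_a-P_a)W(a)(Q_{\bar a}-P_{\bar a}),\qquad C_a=(I-P_a)W(a)P_{\bar a}.$$
Inequality (7) for $a$, together with the adjoint of (7) for $\bar a$, gives
$$\|W(a)-A_a-B_a-C_a\|\le2\varepsilon .$$
For $b\ne\bar a$, (3) gives $B_aA_b=C_aA_b=C_aB_b=0$. Extend the three families multiplicatively to words. Every reduced word $w$ then satisfies
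$$W(w)=\sum_{w=uvt}A_uB_vC_t+O_w(\varepsilon), \tag{8}$$
where the sum runs over the divisions of $w$ into three consecutive, possibly empty, subwords.

The projections $P_a$ are mutually orthogonal. Hence, summing over reduced words,
$$\sum_{|u|=i}A_uA_u^*\le I,\qquad \sum_{|t|=l}C_t^*C_t\le I .$$
Let $D_j(a)$ be the sum of $B_vB_v^*$ over the reduced words of length $j$ that begin with $a$. Clearly $D_1(a)\le Q_a$. By (3), we have $Q_{\bar a}\sum_{b\ne\bar a}Q_b\le I$. Induction therefore gives
$$D_{j+1}(a)=B_a\sum_{b\ne\bar a}D_j(b)\,B_a^*\le B_aB_a^*\le Q_a .$$
Since $\sum_aQ_a\le2I$, it follows that $\sum_{|v|=j}B_vB_v^*\le2I$.

Let $q=\sum_wq_ww$ be supported on words of length at most $\ell$. For fixed lengths $(i,j,l)$, the sum $\sum q_{uvt}A_uB_vC_t$ is a product of three factors:

- the row $(A_uB_v)$, of norm at most $\sqrt2$;
- a scalar matrix of Hilbert–Schmidt norm at most $\|q\|_2$;
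- the column $(C_t)$, of norm at most $1$.

Summing over the lengths and using (8), we obtain
$$\|W(q)\|\le\sqrt2\,(\ell+1)^3\|q\|_2+O_q(\varepsilon).$$
If $p$ is supported on words of length at most $\ell_0$, the choice $q=(p^*p)^n$ gives
$$\|W(p)\|^{2n}\le\sqrt2\,(2n\ell_0+1)^3\,\|\pi_{\rm reg}(p)\|^{2n}+O_{p,n}(\varepsilon).$$
Choose $n$ large and then $\varepsilon$ small. ∎

## V. Smooth Generators and Strong Convergence

### A. Singular Sets in General Position

**Definition 3.** A closed set $Z\subset X$ is *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{d-1}$. A measure-preserving bi-Lipschitz homeomorphism $f$ is *smoothable off $Z$* if, for every $\delta>0$, some $\tilde f\in\mathrm{Diff}(X,\nu)$ is uniformly within $\delta$ of $f$ and agrees with $f$ outside the $\delta$-neighborhood of $Z$.

Every twist is smoothable off a thin set. To see this, let $Z_\kappa$ and $Z_\omega$ be the unions of the boundaries of the affine pieces of $\kappa$ and $\omega$. Then
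$$Z=\kappa_\alpha\big(\partial\mathsf M\cup Z_\omega\cup Z_\kappa\cup S_s^{-1}Z_\kappa\big)$$
is thin. Mollify $\omega$ near $Z_\omega$, cut it off near $\partial\mathsf M$, and replace $\kappa$ by a smoothing from Lemma 2. The resulting twist is smooth, preserves $\nu$, and is unchanged away from $Z$.

The new twist is also uniformly close to the old one. On the new tube, this follows from the uniform convergence of the embeddings and the shears. By invariance of degree, any other point lies outside $T_\alpha$ or close to $\partial T_\alpha$, where the old twist is close to the identity.

If $f$ and $f'$ are smoothable off $Z$ and $Z'$, then $f'\circ f$ is smoothable off $Z\cup f^{-1}Z'$. Thus every product of twists is smoothable off a thin set.

**Lemma 8.** *Let $f_1,\dots,f_k$ be bi-Lipschitz homeomorphisms and let $Z$ be thin. For a dense set of tuples $(g_i)\in\mathrm{Diff}(X,\nu)^k$, the action of $\mathbb F_k$ generated by the maps $g_i\circ f_i$ satisfies*
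$$\#\{w\in\mathbb F_k:\ wx\in Z\}\le d\qquad\text{for every }x\in X. \tag{9}$$

*Proof.* If (9) fails, then either an orbit contains $d+1$ distinct points of $Z$, or a point of $Z$ has a nontrivial stabilizer. Mark these points. The orbit graph then contains either a finite tree with $d+1$ marked vertices, or a finite connected graph with one cycle and one marked vertex. In both cases, the numbers $n_V,n_E,n_Z$ of vertices, edges and marks satisfy
$$d\,n_V-n_Z-d\,n_E=-1. \tag{10}$$

Fix such a labelled graph and an integer $j\ge1$. Let $\mathcal K$ be the compact set of placements $(x_v)$ of its vertices at mutual distance at least $1/j$, with the marked vertices in $Z$. This set is covered by countably many Lipschitz images of subsets of $\mathbb R^{dn_V-n_Z}$. An edge from $v$ to $v'$ with label $i$ imposes the equation
$$g_i(f_ix_v)=x_{v'}.$$
The tuples $(g_i)$ for which these equations have no solution in $\mathcal K$ form an open set. By Baire's theorem, it suffices to show that this set is dense.

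Since $d\ge2$, a divergence-free vector field can take prescribed values at finitely many distinct points. Edges with the same label have distinct initial vertices. By compactness, there are thus finitely many divergence-free fields $Y_l$ such that, for
$$g_i^t=\exp\Big(\sum_lt_{il}Y_l\Big)\circ g_i ,$$
the map from $t$ to the left-hand sides of the edge equations is a submersion, for all small $t$ and all placements in $\mathcal K$.

By the implicit function theorem, the equations locally determine $dn_E$ coordinates of $t$ as Lipschitz functions of the placement and the other coordinates. By (10), the small $t$ that admit a solution form a set of Hausdorff dimension at most $\dim t-1$. Hence there are arbitrarily small $t$ that admit none. ∎

### B. Smoothing without Creating Spectrum

Smoothing a map is not a small perturbation in operator norm. Under (9), however, the change is confined to finite pieces of the orbits, and there it can be compared with the regular representation.

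**Lemma 9.** *Suppose that the generators of an action of $\mathbb F_k$ are smoothable off a thin set $Z$, and that (9) holds. Let $\pi$ be the associated representation on $L^2_0$. For each $p\in\mathbb C[\mathbb F_k]$ and $\varepsilon>0$, all sufficiently fine smoothings give a representation $\tilde\pi$ on $L^2_0$ with*
$$\|\tilde\pi(p)\|\le\max\{\|\pi(p)\|,\|\pi_{\rm reg}(p)\|\}+\varepsilon .$$

*Proof.* Replacing $p$ by $p^*p$, we may assume that $p$ is self-adjoint. Suppose that it is supported on words of length at most $\ell\ge1$. Let $U$ and $\tilde U$ be the original and smoothed representations on all of $L^2(X,\nu)$, and write $\tilde w$ for the smoothed action of $w$.

Fix a large integer $L$. Let $b$ be the number of group elements of length at most $L+\ell$, and put $R=\ell db+L+\ell$. Let $Y$ be the $\delta$-neighborhood of $Z$, where $\delta$ is the fineness of the smoothing. By (9) and compactness, for small $\delta$,
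$$\#\{w:\ |w|\le R,\ \tilde wx\in Y\}\le d\qquad\text{for every }x. \tag{11}$$

Step 1. Define
$$D(x)=\inf\{|w|:\tilde wx\in Y\},\qquad \Omega=\{D\le L+\ell\},\qquad \vartheta=\frac\pi2\min\Big\{1,\frac{(D-\ell)^+}{L}\Big\}.$$
For a unit vector $\phi\in L^2_0$, put $\phi_1=\phi\sin\vartheta$ and $\phi_2=\phi\cos\vartheta$. Then $\|\phi_1\|^2+\|\phi_2\|^2=1$. A word of length at most $\ell$ changes $\vartheta$ by at most $\pi\ell/2L$. The formula for the cosine of a difference therefore gives the standard localization estimate
$$\langle\tilde U(p)\phi,\phi\rangle=\langle\tilde U(p)\phi_1,\phi_1\rangle+\langle\tilde U(p)\phi_2,\phi_2\rangle+O(\|p\|_1\ell^2/L^2). \tag{12}$$

Step 2. Where $\phi_1\ne0$, the two actions agree on words of length at most $\ell$. Also, $\phi_1=\phi$ outside $\Omega$, so
$$\Big|\int\phi_1\,d\nu\Big|^2\le\nu(\Omega)\le b\,\nu(Y).$$
It follows that
$$|\langle\tilde U(p)\phi_1,\phi_1\rangle|=|\langle U(p)\phi_1,\phi_1\rangle|\le\|\pi(p)\|\,\|\phi_1\|^2+\|p\|_1\,b\,\nu(Y). \tag{13}$$

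Step 3. Join two group elements $w,w'$ when $|w'w^{-1}|\le\ell$. For $x\in\Omega$, let $\Gamma_x$ be the connected component of the identity in $\{w:\tilde wx\in\Omega\}$.

We have $|\Gamma_x|\le db$. Indeed, a connected subset of size $db+1$ containing the identity would lie in the ball of radius $\ell db$. By (11), it would be covered by $d$ balls of size $b$, which is impossible.

For $\psi\in L^2(\Omega)$, define
$$(\Psi\psi)(x,w)=|\Gamma_x|^{-1/2}\,1_{\Gamma_x}(w)\,\psi(\tilde wx),\qquad x\in\Omega,\ w\in\mathbb F_k .$$
If $w\in\Gamma_x$, then $\Gamma_{\tilde wx}=\Gamma_xw^{-1}$. The substitution $x'=\tilde wx$ thus shows that $\Psi$ is an isometry into $L^2(\Omega)\otimes\ell^2(\mathbb F_k)$.

Let $|u|\le\ell$ and $w\in\Gamma_x$. Then $u^{-1}w\in\Gamma_x$ exactly when $\tilde u^{-1}\tilde wx\in\Omega$. The same substitution now gives
$$\langle(I\otimes\pi_{\rm reg}(u))\Psi\psi,\Psi\psi\rangle=\langle\tilde U(u)\psi,\psi\rangle .$$
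Since $\phi_2$ is supported in $\Omega$,
$$|\langle\tilde U(p)\phi_2,\phi_2\rangle|\le\|\pi_{\rm reg}(p)\|\,\|\phi_2\|^2. \tag{14}$$

Combine (12)–(14). The set $Z$ is closed and null, so $\nu(Y)\to0$ as $\delta\to0$. Choosing $L$ large and then $\delta$ small proves the lemma. ∎

### C. The Main Theorem

**Theorem 1.** *Let $X$ be a closed connected Riemannian manifold of dimension $d\ge2$, and let $k\ge2$. There is a sequence of homomorphisms $\mathbb F_k\to\mathrm{Diff}(X,\nu)$ whose representations $\pi_j$ on $L^2_0$ satisfy*
$$\lim_{j\to\infty}\|\pi_j(p)\|=\|\pi_{\rm reg}(p)\|\qquad\text{for every }p\in\mathbb C[\mathbb F_k]. \tag{15}$$
*For large $j$, the generators and their inverses are $K=2k$ distinct maps. The spectrum of their graphexon operator on $L^2_0$ converges to $[-\rho_K,\rho_K]$ in the Hausdorff metric.*

*Proof.* Step 1. Use Lemma 3 to choose $2k+3$ rounds, indexed by the letters and by $1,2,3$. Fix an integer $M\ge1$. For each of the $k$ generators $a$, put
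$$f_{a,s}=v_{a,s}\circ(v_{3,s}\circ v_{2,s}\circ v_{1,s})^M\circ v_{\bar a,s}^{-1}.$$
For each $s$, these maps are smoothable off a common thin set $Z_s$. By Lemma 8, we can choose $g_{a,s}\in\mathrm{Diff}(X,\nu)$, tending to the identity in $C^\infty$ as $s\to\infty$, so that the maps $g_{a,s}\circ f_{a,s}$ satisfy (9). They are still smoothable off $Z_s$.

Let $\pi^{(s)}$ be their representation on $L^2_0$. Let $W$ be the induced representation on the orthogonal complement of the constants in $\mathcal H$.

Step 2. Let $G_a$ be the operator on $\mathcal H$ induced by $(U(g_{a,s}))_s$. It is the identity on the summand $L^2(X,\nu)$.

It also commutes with every pseudodifferential operator $A$ of order zero. Indeed, $g_{a,s}$ is the time-one map of a time-dependent vector field that tends to zero in $C^\infty$. The commutator of this field with $A$ has order zero, and its norm tends to zero. Integration along the flow gives $\|[U(g_{a,s}),A]\|\to0$. Consequently, $G_a$ commutes with all the projections $P_r$ and $Q_r$.

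Step 3. For each generator $a$,
$$W(a)=G_aV_a(V_3V_2V_1)^MV_{\bar a}^{-1}.$$
Suppose that $\phi$ has mean zero and that $Q_{\bar a}\phi=0$. Consecutive rounds in this product are distinct. By (3), the output of each round satisfies the hypothesis of Lemma 5 for the next one. Repeated use of that lemma gives
$$(I-P_a)W(a)\phi=\mathbf E_a(\mathbf E_3\mathbf E_2\mathbf E_1)^M\mathbf E_{\bar a}^*\phi_0 .$$
By Lemma 6, this vector has norm at most $\varrho_0^M\|\phi\|$. The same argument applies to $W(\bar a)$, with the adjoint product. Thus (7) holds for every letter, with $\varepsilon=\varrho_0^M$.

Step 4. Let a finite set of elements $p$ and a number $\varepsilon'>0$ be given. By Lemma 7, a large $M$ gives $\|W(p)\|\le\|\pi_{\rm reg}(p)\|+\varepsilon'$ for all of them. Since $\|W(p)\|$ is the ultralimit of $\|\pi^{(s)}(p)\|$, some $s$ gives these bounds for $\pi^{(s)}$ with error $2\varepsilon'$. Lemma 9 then gives a smooth action with error $3\varepsilon'$.

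Exhaust the elements with coefficients in $\mathbb Q+i\mathbb Q$, and let $\varepsilon'\to0$. By density, we obtain smooth actions with
$$\limsup_j\|\pi_j(p)\|\le\|\pi_{\rm reg}(p)\|\qquad\text{for every }p .$$

Along any free ultrafilter, the limit of $\|\pi_j(p)\|$ therefore defines a nonzero quotient of the reduced $C^*$-algebra of $\mathbb F_k$. Powers' theorem states that this algebra is simple [21]. So the limit equals $\|\pi_{\rm reg}(p)\|$, which proves (15).

Applying (15) to differences of letters shows that the maps are eventually distinct. Applying it to polynomials in the average of the letters gives convergence of the spectra. The limiting spectrum is $[-\rho_K,\rho_K]$ by [6]. ∎

## VI. Finite Schreier Graphs and Mean Field Game Thresholds

### A. Realization by Expander Graphs

Actions with a spectral gap give rise to expanders by the method of [5], developed in general by Vigolo [22]. We use a version that keeps track of the norm.

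**Theorem 2.** *Let $X$ be a closed connected Riemannian manifold of dimension $d\ge2$. Let $K\ge4$ be even and let $\varepsilon>0$. There is an expander graphexon on $X$ with $K$ smooth limit maps such that*
$$\rho_K\le\rho(\mathcal G)\le\rho_K+\varepsilon,\qquad \sup_N\|O_N|_{\ell^2_0}\|\le\rho_K+\varepsilon .$$
*The finite graphs have $N$ vertices for every sufficiently large $N$. Their degree depends on $X$, $K$ and $\varepsilon$, but not on $N$.*

*Proof.* We may assume that $\rho_K+\varepsilon<1$. Theorem 1 provides $f_1,\dots,f_k$, with $K=2k$, such that $\rho(\mathcal G)\le\rho_K+\varepsilon/2$. The lower bound is Proposition 1.

By [23, Theorem 2], there are constants $c_1,c_2>0$ such that, for every large $N$, the space $X$ has a partition into $N$ cells $\Omega_v$ of measure $1/N$. Each cell contains a ball of radius $c_1N^{-1/d}$ and is contained in a ball of radius $c_2N^{-1/d}$. Identify $v$ with the center of its inner ball.

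The matrices
$$H_i(u,v)=N\,\nu(\Omega_u\cap f_i^{-1}\Omega_v)$$
are doubly stochastic. Since $f_i$ is bi-Lipschitz, each row and column has at most $\Delta$ nonzero entries, with $\Delta$ independent of $N$. The matrix $K^{-1}\sum_i(H_i+H_i^\top)$ is the compression of $\mathcal G$ to step functions.

Choose an integer $R\ge2\Delta/\varepsilon$. By the integrality theorem for network flows, the entries of $RH_i$ can be rounded to their floors or ceilings without changing any row or column sum. By König's theorem, the rounded matrix is a sum of $R$ permutation matrices. Take these $kR$ permutations and their inverses as generators. The Schur test bounds the normalized rounding error by $\Delta/R$, so
$$\|O_N|_{\ell^2_0}\|\le\rho(\mathcal G)+\Delta/R\le\rho_K+\varepsilon .$$
This proves (A1). In particular, the graphs are connected, so they are Schreier graphs of $\mathbb F_{kR}$.

If a permutation obtained from $H_i$ sends $u$ to $v$, then $f_i(\Omega_u)$ meets $\Omega_v$. The permutation is thus within $O(N^{-1/d})$ of $f_i$, and its inverse is within $O(N^{-1/d})$ of $f_i^{-1}$. This gives (A3), with multiplicity $R$. Distinct vertices are at distance at least $c_1N^{-1/d}$, so it also gives (A2). ∎

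### B. Stability Boundaries

To state the consequence for the game explicitly, take the parameters of the numerical example in [4, Section VI]. An agent with label $\alpha\in X$ has dynamics
$$dx_t=(-x_t+u_t+c\,[\mathcal Gm_t](\alpha))\,dt+2\,dW_t ,$$
running cost $x_t^2+u_t^2/2$, and discount rate $1/2$. Here $m_t$ is the field of mean states.

On the Riccati branch selected in [4, Section V], the spatial deviation $e_t=m_t-\int m_t\,d\nu$ satisfies
$$\dot e_t=h(c\,\mathcal G)\,e_t,\qquad h(y)=\frac12\Big(\frac12+y-\sqrt{(y-5/2)^2+8}\Big).$$
Let $\bar c(\mathcal G)$ be the largest number such that this equation is exponentially stable on $L^2_0$ for all $0<|c|<\bar c(\mathcal G)$.

**Corollary 1.** *For these parameters, every closed connected Riemannian manifold $X$ of dimension at least two, and every even $K\ge4$,*
$$\sup\bar c(\mathcal G)=\frac{7K}{6\sqrt{K-1}},$$
*where the supremum runs over expander graphexons on $X$ with $K$ limit maps. The value is unchanged if the maps are required to be smooth.*

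*Proof.* The function $h$ is strictly increasing and vanishes at $7/3$. By the spectral theorem, $\bar c(\mathcal G)=7/(3\rho(\mathcal G))$. Apply Proposition 1 and Theorem 2. ∎

**Remark 1.** For $K=4$, the supremum is $14/(3\sqrt3)\approx2.69$. This is the modulus of the two bifurcation thresholds reported in [4] for the torus.

## VII. Conclusion

On every closed connected manifold of dimension at least two, and for every even $K\ge4$, smooth expander graphexons come arbitrarily close to the optimal norm $2\sqrt{K-1}/K$. The infimum is therefore independent of the topology and the metric of the label space, and so is the resulting stability margin.

Two questions remain. The first is whether the infimum is attained on every such manifold, possibly with purely absolutely continuous spectrum as on the torus. The second is how large the Lipschitz constants must be for a given accuracy, since the compactness arguments used here give no rate.

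## References

[1] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[2] M. Huang, R. P. Malhamé, and P. E. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.*, vol. 6, 2006.

[3] P. E. Caines and M. Huang, "Graphon mean field games and their equations," *SIAM J. Control Optim.*, vol. 59, 2021.

[4] T. Zhang and P. E. Caines, "Mean field games on large expander graphs," arXiv:2604.05294, 2026.

[5] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. System Sci.*, vol. 22, 1981.

[6] H. Kesten, "Symmetric random walks on groups," *Trans. Amer. Math. Soc.*, vol. 92, 1959.

[7] A. Pinochet Lobos and C. Pittet, "The exact convergence rate in the ergodic theorem of Lubotzky–Phillips–Sarnak and a universal lower bound on discrepancies," *Enseign. Math.*, vol. 67, 2021.

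[8] A. Lubotzky, R. Phillips, and P. Sarnak, "Hecke operators and distributing points on the sphere," parts I and II, *Comm. Pure Appl. Math.*, vols. 39–40, 1986–1987.

[9] G. Arzhantseva, D. Kielak, T. de Laat, and D. Sawicki, "Spectral gap and origami expanders," arXiv:2112.11864.

[10] J. DeWitt and D. Dolgopyat, "Conservative coexpanding on average diffeomorphisms," arXiv:2503.06855, 2025.

[11] J. DeWitt, D. Dolgopyat, and Z. Zhang, "Ergodicity of (co)expanding on average random dynamical systems," arXiv:2605.21199, 2026.

[12] C. Bordenave and B. Collins, "Eigenvalues of random lifts and polynomials of random permutation matrices," *Ann. of Math.*, vol. 190, 2019.

[13] R. Burton and R. W. Easton, "Ergodicity of linked twist maps," in *Global Theory of Dynamical Systems*, Lecture Notes in Math., vol. 819, 1980.

[14] R. V. Kohn and S. Müller, "Surface energy and microstructure in coherent phase transitions," *Comm. Pure Appl. Math.*, vol. 47, 1994.

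[15] W. Thurston, "The theory of foliations of codimension greater than one," *Comment. Math. Helv.*, vol. 49, 1974.

[16] P. Gérard, "Microlocal defect measures," *Comm. Partial Differential Equations*, vol. 16, 1991.

[17] L. Tartar, "H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 115, 1990.

[18] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," *Invent. Math.*, vol. 50, 1979.

[19] A. Buchholz, "Norm of convolution by operator-valued functions on free groups," *Proc. Amer. Math. Soc.*, vol. 127, 1999.

[20] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, vol. 41, 2021.

[21] R. T. Powers, "Simplicity of the C\*-algebra associated with the free group on two generators," *Duke Math. J.*, vol. 42, 1975.

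[22] F. Vigolo, "Measure expanding actions, expanders and warped cones," *Trans. Amer. Math. Soc.*, vol. 371, 2019.

[23] G. Gigante and P. Leopardi, "Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces," *Discrete Comput. Geom.*, vol. 57, 2017.
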